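# A Donsker Theorem for Functional Summaries under Pure Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Privacy is called free when the error it adds is negligible next to the sampling error. For infinite-dimensional summaries, existing proofs that pure differential privacy (DP) is free require boundedness or smoothness conditions that the non-private theory does not need. We show that no such condition on the summary is needed once a public reference law is available. Suppose the data have an unknown bounded density with respect to that law, and let $\mathcal F$ be any class of square-integrable functions. An $\epsilon_n$-DP estimator with $\epsilon_n\to0$ can satisfy the central limit theorem uniformly over $\mathcal F$, with the efficient limit, if and only if $\mathcal F$ is pregaussian. If $\mathcal F$ is a Donsker class, the release can be a synthetic dataset whose empirical measure is within $o_P(n^{-1/2})$ of the confidential one, uniformly over $\mathcal F$. The proof rests on the *Random Correction Sequence* (RCS) mechanism, whose error is at most a constant times a Gaussian supremum divided by $\sqrt{n\epsilon}$. For bounded or sub-Gaussian functional data without a reference law, we give a necessary and sufficient entropy condition for free privacy.

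**Keywords:** Differential Privacy, Functional Data Analysis, Empirical Processes, Generic Chaining, Synthetic Data.

## 1 Introduction

Differential privacy (Dwork et al., 2006) limits the effect that one record can have on a published result. Many results of interest are functions, such as mean curves, covariance surfaces, distribution functions and empirical risks. Inference for these objects usually starts from a functional central limit theorem. If a private release differs from the non-private summary by $o_P(n^{-1/2})$, it inherits that theorem, and first-order asymptotic theory applies without change.

In finite dimensions this is possible for a broad family of asymptotically normal statistics (Smith, 2011). In infinite dimensions, even pure DP itself is difficult to obtain. Lin and Reimherr (2024) achieved it with the Independent Component Laplace Process. They proved that privacy is free for the mean of bounded Hilbert-valued data when the mean is smooth enough and the estimator is oversmoothed. Their result raises a general question: which functional central limit theorems survive pure DP?

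Two difficulties stand in the way of an answer. First, noise is normally calibrated to the largest possible effect of one record, whereas a central limit theorem is governed by variances. Second, a class of functions can satisfy the central limit theorem with arbitrarily little to spare. An argument that loses any unbounded factor, even $\log\log n$, therefore cannot cover every such class.

### 1.1 Our Contributions

1. We introduce the RCS mechanism. For data with a bounded density relative to a public law $\nu$, it estimates all expectations in a class $\mathcal F$ with error
$$O\Big(\mathrm E\sup_{f\in\mathcal F}|W_\nu f|\big/\sqrt{n\epsilon}\Big),$$
where $W_\nu$ is Gaussian white noise (Theorem 5 and Corollary 6). The functions may be unbounded, and the constant depends only on the density bound.

2. We prove a private Donsker theorem (Theorem 7), which is the main result. In this nonparametric model, pure DP is free for every Donsker class. An efficient private estimator exists as soon as the Gaussian limit exists. The result extends to unbounded densities under a moment condition, and it passes to all Hadamard differentiable statistics.

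3. We show that absolute continuity alone is not enough (Theorem 10). For two standard models with no reference law, we prove that privacy is free exactly when the set of possible means has metric entropy $o(\alpha^{-2})$ at scale $\alpha$ (Theorem 11).

These results concern statistical feasibility. We make no claim of computational efficiency.

### 1.2 Related Works

Hall et al. (2013) and Mirshani et al. (2019) developed Gaussian process mechanisms for approximate DP, and Chen et al. (2026) studied them under Gaussian DP. Reimherr and Awan (2019) showed that elliptical noise cannot give pure DP in infinite dimensions, which motivated the construction of Lin and Reimherr (2024). These mechanisms need bounded sensitivity in a norm stronger than the one used to measure error. Gaucher et al. (2026) showed that dimension-free private mean estimation is impossible without knowledge of the covariance. Efficient private synthetic data are known for parametric models (Awan and Cai, 2025), and minimax rates are known for smooth queries (Ding et al., 2026).

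In query release, private multiplicative weights (Hardt and Rothblum, 2010) builds a synthetic distribution by successive corrections. Fitzsimons (2026) and Zou (2026) attained the rate $\sqrt{\log|\mathcal X|\log|\mathcal F|/(n\epsilon)}$ under pure DP for bounded queries on a finite universe $\mathcal X$. Błasiok et al. (2019) and Nikolov (2023) bounded Euclidean error through the geometry of the set of possible records. Public reference information has been used for finite classes (Boedihardjo et al., 2023) and Vapnik–Chervonenkis (VC) classes (Haghtalab et al., 2020; Bassily et al., 2020). To our knowledge, no earlier result covers general Donsker classes or bounds the private error by the Gaussian supremum of an arbitrary class.

Our construction uses several known ideas. The corrections are mirror descent steps (Nemirovski and Yudin, 1983). They are selected by the exponential mechanism (McSherry and Talwar, 2007), with weights in the spirit of minimum complexity estimation (Barron and Cover, 1991). Our control of overfitting uses an observation of McGregor et al. (2010), also central to Dwork et al. (2015). Without privacy, central limit theorems for pregaussian classes were studied by Mendelson and Zinn (2006), who truncate chaining increments as we do, and by Giné and Nickl (2008). The proof of Theorem 11 combines resilience (Steinhardt et al., 2018), distance-based scores (Asi and Duchi, 2020; Hopkins et al., 2023) and packing (Hardt and Talwar, 2010).

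### 1.3 Notations and Organization

We write $Qf=\int f\,dQ$ and $\|z\|_{\mathcal F}=\sup_{f\in\mathcal F}|z(f)|$. The norm of $L^r(\nu)$ is $\|\cdot\|_r$. Clipping to $[-b,b]$ is written $[\,\cdot\,]_b$. The number of closed balls of radius $\alpha$ needed to cover a set $K$ is $N(K,\alpha)$. The letter $C$ denotes a universal constant unless stated otherwise. Weak convergence $\rightsquigarrow$ and $o_P$ are understood with outer probabilities, as in van der Vaart and Wellner (1996), cited below as VW.

Section 2 gives preliminaries. Section 3 presents the RCS mechanism, and Section 4 the private Donsker theorem and its consequences. Section 5 describes the full algorithm, and Section 6 concludes. Proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Functional Summaries and Spaces

A dataset is $D=(X_1,\dots,X_n)\in\mathcal X^n$, where $\mathcal X$ is a measurable space. Its empirical measure is $P_n$. In utility statements the records are i.i.d. with law $P$.

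The functional summary is the map $f\mapsto P_nf$ on a class $\mathcal F$ of measurable functions. This includes the sample mean of any $\Phi:\mathcal X\to\mathbb B$, where $\mathbb B$ is a separable Banach space. To see this, take the functions $b\circ\Phi$ with $b$ in a countable norming subset of the dual unit ball.

Let $G_P$ be the centered Gaussian process with covariance $Pfg-Pf\,Pg$. The class $\mathcal F$ is *$P$-pregaussian* if $G_P$ has a tight version in $\ell^\infty(\mathcal F)$. It is *$P$-Donsker* if, in addition,
$$\mathbb G_n:=\sqrt n(P_n-P)\rightsquigarrow G_P.$$
We write $W_\nu$ for the centered Gaussian process with covariance $\nu(fg)$.

For a seminorm $\|\cdot\|$, define the chaining functional
$$\gamma(\mathcal F,\|\cdot\|)=\inf\ \sup_{f\in\mathcal F}\ \sum_{k\ge0}2^{k/2}\min_{g\in\mathcal A_k}\|f-g\|.$$
The infimum is over sets $\mathcal A_k$ of functions of finite seminorm with $\mathcal A_0=\{0\}$ and $|\mathcal A_k|\le2^{2^k}$. In particular, $\gamma(\mathcal F,\|\cdot\|)\ge\sup_{f\in\mathcal F}\|f\|$.

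We use three classical results (Talagrand, 2014, Chapter 2; Ledoux and Talagrand, 1991, Section 3.3). In the last two, $G$ is a centered Gaussian element of $\mathbb B$, $\mathcal E$ is the unit ball of its Cameron–Martin space, and $\sigma(b)^2=\mathrm E\,b(G)^2$.

* **(F1) Majorizing measure theorem.** The quantities $\gamma(\mathcal F,\|\cdot\|_2)$ and $\mathrm E\|W_\nu\|_{\mathcal F}$ agree up to universal constant factors.
* **(F2) Sub-Gaussian comparison.** Suppose $\mathrm Ee^{b(Y)}\le\mathrm Ee^{b(G)}$ for all $b\in\mathbb B^*$. For bounded $T\subset\mathbb B^*$ and $t>0$, with probability at least $1-2e^{-t^2}$,
$$\sup_{b\in T}|b(Y)|\le C\Big(\mathrm E\sup_{b\in T}|b(G)|+t\sup_{b\in T}\sigma(b)\Big).$$
* **(F3) Dual Sudakov inequality.** For all $\alpha>0$, $\log N(\mathcal E,\alpha)\le C(\mathrm E\|G\|/\alpha)^2$.

### 2.2 Differential Privacy

**Definition 1.** A mechanism $M$ is $\epsilon$-DP if $\Pr(M(D)\in E)\le e^\epsilon\Pr(M(D')\in E)$ for every event $E$ and all datasets $D,D'$ that differ in one record.

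Budgets add under adaptive composition, and post-processing costs nothing. Since any two datasets differ in at most $n$ records, disjoint events $E_i$ and arbitrary laws $P^{(i)}$ satisfy the packing inequality
$$\sum_i\Pr_{P^{(i)}}\big(M(D)\in E_i\big)\le e^{n\epsilon}.\tag{1}$$

The exponential mechanism draws from a finite set $\mathcal N$ with probability proportional to $e^{-\epsilon\ell/2}$, where $\ell\ge0$ is a loss of sensitivity one. It is $\epsilon$-DP. If some candidate has loss zero, then
$$\Pr(\ell>t)\le|\mathcal N|e^{-\epsilon t/2}.\tag{2}$$

## 3 The Random Correction Sequence Mechanism

The mechanism lists every function that can be reached from zero by a finite sequence of public corrections. It then uses the data once, to draw one sequence from the list. Proofs for this section are in Appendix A.

### 3.1 Random Correction Sequences

Fix a public probability measure $\nu$ on $\mathcal X$. Let $\mathcal Q$ be a nonempty, convex, weakly compact set of nonnegative functions in $L^1(\nu)$. We require $\mathcal Q$ to be *solid*: if $0\le q'\le q$ and $q\in\mathcal Q$, then $q'\in\mathcal Q$.

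**Assumption 1 (Reference Law).** The law $P$ has a density $p=dP/d\nu$ with $5p\in\mathcal Q$.

This assumption is used only for utility. Privacy will hold for every dataset.

For $\kappa\in(0,1]$ and $t\ge0$, put
$$\varphi(t)=1-(1+t)^{-\kappa},\qquad\psi(t)=\int_0^t\varphi(u)\,du.$$
Define a divergence, a seminorm and a score by
$$d_\psi(q',q)=\nu\big[\psi(q')-\psi(q)-\varphi(q)(q'-q)\big],$$
$$\|g\|_{\mathcal Q}^2=\sup_{q\in\mathcal Q}\nu\big[g^2/\varphi'(q)\big]=\kappa^{-1}\sup_{q\in\mathcal Q}\nu\big[g^2(1+q)^{1+\kappa}\big],$$
$$S_D(q)=P_n\varphi(q)+\nu\big[\psi(q)-q\varphi(q)\big].$$
Up to an additive constant, the expected score is $-d_\psi(p,q)$. Since $0\le\varphi<1$, the score has sensitivity at most $1/n$.

The *correction* of $q\in\mathcal Q$ in a bounded direction $g$ is
$$T_gq=\operatorname*{argmax}_{q'\in\mathcal Q}\big\{\nu(q'g)-d_\psi(q',q)\big\}.\tag{3}$$
The objective is concave and Lipschitz in $L^1(\nu)$, hence weakly upper semicontinuous, so the maximum is attained.

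**Definition 2 (RCS Mechanism).** Let $v_1,v_2,\dots$ be functions with $\|v_j\|_{\mathcal Q}<\infty$, and put
$$g_j=[v_j]_1,\qquad \pi_j=\frac1{2j(j+1)}.$$
For a finite sequence $\omega=(j_1,\dots,j_k)$ of positive integers, possibly empty, set
$$q_\omega=T_{g_{j_k}}\cdots T_{g_{j_1}}0,\qquad\pi(\omega)=\pi_{j_1}\cdots\pi_{j_k}.$$
Fix an everywhere finite, nonnegative version of each $q_\omega$. The RCS mechanism draws $\omega$ with probability
$$\rho_D(\omega)\propto\pi(\omega)\exp\Big\{\frac{n\epsilon}2S_D(q_\omega)\Big\}\tag{4}$$
and releases the finite measure $\tilde Q=q_\omega\,d\nu$.

The normalizing constant is finite because $\sum_\omega\pi(\omega)=2$ and $S_D\le1$.

**Remark 3.** Suppose $q_\omega$ badly underestimates $Pg_j$. Appending the symbol $j$ then raises the score substantially, while it multiplies the weight only by $\pi_j$. Appending $j$ is also injective. Sequences with this defect therefore carry little probability, however many of them there are. No volume or covering number of the output space enters the argument, and the budget is never divided among corrections.

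### 3.2 Privacy and Accuracy

**Theorem 4 (The RCS Mechanism).** *The RCS mechanism is $\epsilon$-DP. If $\epsilon\le1$ and Assumption 1 holds, then for every $j$,*
$$\mathrm E\exp\Big\{\frac{n\epsilon}6\Big[(P-\tilde Q)v_j-2\|v_j\|_{\mathcal Q}^2\Big]\Big\}\le2j,$$
*where the expectation is over the data and the mechanism.*

Taking the $v_j$ to be rescaled chaining increments gives a bound for an entire class.

**Theorem 5 (Uniform Accuracy).** *Let $\epsilon\le1$ and $\gamma(\mathcal F,\|\cdot\|_{\mathcal Q})<\infty$. The functions $v_j$ can be chosen so that, for every $P$ satisfying Assumption 1,*
$$\mathrm E\|\tilde Q-P\|_{\mathcal F}\le\frac{100\,\gamma(\mathcal F,\|\cdot\|_{\mathcal Q})}{\sqrt{n\epsilon}}.$$

### 3.3 Examples of $\mathcal Q$

For densities bounded by $L\ge1$, take $\mathcal Q=\{0\le q\le5L,\ \nu q\le5\}$ and $\kappa=1/\log(1+5L)$. Then $(1+q)^\kappa\le e$, so
$$\|g\|_{\mathcal Q}^2\le e\log(1+5L)\,\min\big\{(1+5L)\|g\|_2^2,\ 6\|g\|_\infty^2\big\}.$$
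Theorem 5 and (F1) give the following bound.

**Corollary 6.** *For $\epsilon\le1$ and every class $\mathcal F$, there is an $\epsilon$-DP mechanism such that, for all $P$ with $dP/d\nu\le L$,*
$$\mathrm E\|\tilde Q-P\|_{\mathcal F}\le C\sqrt{\frac{\log(2L)}{n\epsilon}}\ \min\Big\{\sqrt L\ \mathrm E\|W_\nu\|_{\mathcal F},\ \ \gamma(\mathcal F,\|\cdot\|_\infty)\Big\}.$$

For fixed $\epsilon$ and $L\ge2$, the first bound has the optimal order as $n\to\infty$ for every $\nu$-centered class. Indeed, the local asymptotic minimax theorem (VW, Theorem 3.11.5), applied to finite subclasses, gives
$$\liminf_n\sqrt n\sup_P\mathrm E\|T_n-P\|_{\mathcal F}\ge\mathrm E\|W_\nu\|_{\mathcal F}$$
even for non-private estimators $T_n$. With $\nu$ uniform on a finite universe and $L=|\mathcal X|$, the second bound recovers the rate of Fitzsimons (2026) and Zou (2026) for population means.

For unbounded densities, let $2\le r<\infty$ and take
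$$\mathcal Q=\{q\ge0:\|q\|_s\le5L\},\qquad s=\frac{(1+\kappa)r}{r-2},\tag{5}$$
with $s=\infty$ when $r=2$. This set is closed, convex and uniformly integrable, hence weakly compact. Hölder's inequality gives
$$\|g\|_{\mathcal Q}\le\kappa^{-1/2}(1+5L)\|g\|_r.\tag{6}$$

## 4 The Private Donsker Theorem and Privacy-Preserving Tasks

We now remove the factor $\epsilon^{-1/2}$ and the constants in the limit. Proofs for this section are in Appendix B.

### 4.1 Free Privacy for General Classes

Subtracting a constant from a function does not affect differences of probability measures, so we assume $\nu f=0$ for all $f\in\mathcal F$. Write
$$\mathcal F_\delta=\{f-f':f,f'\in\mathcal F,\ \|f-f'\|_2\le\delta\}.$$

**Assumption 2 (Chaining Condition of Order $r$).** The class $\mathcal F\subset L^r(\nu)$ is totally bounded in $L^2(\nu)$, and $\gamma(\mathcal F_\delta,\|\cdot\|_r)\to0$ as $\delta\to0$.

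A Gaussian process is tight exactly when its index set is totally bounded and its expected modulus of continuity tends to zero. By (F1), Assumption 2 with $r=2$ therefore says precisely that $\mathcal F$ is $\nu$-pregaussian. Uniformly bounded VC classes satisfy it for every $r$, by Dudley's entropy bound.

Let $\mathcal P_2$ be the set of laws with a bounded $\nu$-density. For $r>2$, let $\mathcal P_r$ be the set of laws with a density in $L^s(\nu)$ for some $s>r/(r-2)$. No bound on the density needs to be known.

**Theorem 7 (Private Donsker Theorem).** *Suppose Assumption 2 holds for some $r\in[2,\infty)$. There are budgets $\epsilon_n\to0$ and $\epsilon_n$-DP mechanisms, depending only on $\nu$, $\mathcal F$ and $r$, that release an element $\tilde P_n\in\ell^\infty(\mathcal F)$ and a synthetic dataset in $\mathcal X^n$ with empirical measure $\hat P_n$. For every $P\in\mathcal P_r$, they have the following properties.*

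1. *$\sqrt n(\tilde P_n-P)\rightsquigarrow G_P$ in $\ell^\infty(\mathcal F)$.*
2. *If $\mathcal F$ is $P$-Donsker, then $\|\hat P_n-P_n\|_{\mathcal F}=o_P(n^{-1/2})$.*
3. *If $\mathcal F$ is $\nu$-Donsker and $P\in\mathcal P_2$, then the hypothesis of part 2 holds.*

*If Assumption 2 holds for every $r$, one sequence of mechanisms serves all $P$ with a density in $\bigcup_{s>1}L^s(\nu)$.*

For $r=2$ the hypothesis cannot be weakened, because part 1 at $P=\nu$ requires a tight version of $G_\nu$. Under bounded densities, pure DP thus places no restriction on the summary beyond the existence of its Gaussian limit. Part 1 even covers pregaussian classes for which the empirical measure fails the central limit theorem.

### 4.2 Protection for Mean

Apply Theorem 7 to the class associated with a map $\Phi:\mathcal X\to\mathbb B$ in Section 2.1.

**Corollary 8.** *There are $\epsilon_n$-DP synthetic records $\hat X_1,\dots,\hat X_n$, with $\epsilon_n\to0$, such that*
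$$\Big\|\frac1n\sum_{i=1}^n\Phi(\hat X_i)-\frac1n\sum_{i=1}^n\Phi(X_i)\Big\|=o_P(n^{-1/2})$$
*in each of the following cases.*

1. *$\Phi$ satisfies the central limit theorem in $\mathbb B$ under $\nu$, and $P$ has a bounded density. In a Hilbert space, it suffices that $\nu\|\Phi\|^2<\infty$.*
2. *$\nu$ is Gaussian on $\mathcal X=\mathbb B$, $\Phi$ is the identity, and $P$ satisfies the central limit theorem and has a density in $L^s(\nu)$ for some $s>1$.*

The second case uses the fact that all $L^r$-norms of a centered Gaussian variable are proportional. For example, let $\nu$ be Wiener measure, and let the records solve $dX_t=b(t,X)\,dt+dW_t$ on $[0,1]$ with $X_0=0$. For every unknown bounded, nonanticipating drift, Girsanov's theorem gives a density in $L^2(\nu)$. Privacy is then free for the mean curve in the supremum norm.

### 4.3 Beyond Mean Protection

Under part 2 of Theorem 7, the pair $\sqrt n(\hat P_n-P,\,P_n-P)$ converges weakly to $(G_P,G_P)$. The functional delta method (VW, Theorem 3.9.4) gives the next result.

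**Corollary 9.** *In the setting of part 2 of Theorem 7, let $T$ map a subset of $\ell^\infty(\mathcal F)$ containing $P$, $P_n$ and $\hat P_n$ into a normed space. If $T$ is Hadamard differentiable at $P$ tangentially to the support of $G_P$, then*
$$T(\hat P_n)-T(P_n)=o_P(n^{-1/2}).$$

The map $T$ may be chosen after the release. Under their usual regularity conditions, examples include covariance operators and their simple eigenfunctions, function-on-scalar regression coefficients, quantile processes and Kaplan–Meier curves.

### 4.4 Privacy without a Reference Law

The dependence on $\epsilon$ in Corollary 6 cannot be improved in general. Nor can the density conditions be replaced by absolute continuity.

**Theorem 10 (Impossibility).**

1. *Whenever $n\epsilon\ge1$, there are $\nu$ and a nonzero class $\mathcal F$ such that every $\epsilon$-DP estimator has expected error at least $\mathrm E\|W_\nu\|_{\mathcal F}/(30\sqrt{n\epsilon})$ for some $P$ with $dP/d\nu\le2$.*
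2. *Let $\tilde F_n$ be any $1$-DP estimators of a distribution function on $[0,1]$, and let $\alpha_n\to0$. There is an absolutely continuous distribution function $F$ with $\liminf_n\Pr(\|\tilde F_n-F\|_\infty\le\alpha_n)=0$.*

Laws of functional data are often mutually singular, so a reference law may not exist. The size of the parameter set then matters. Let $\mathcal P$ be a family of laws on $\mathbb B$ with means $\mu_P$. Put $\Theta=\{\mu_P:P\in\mathcal P\}$, and let $\bar X$ be the sample mean.

**Assumption 3 (Bounded or Sub-Gaussian Data).** The laws of $\sqrt n(\bar X-\mu_P)$, for $n\ge1$ and $P\in\mathcal P$, form a tight family. In addition, one of the following holds.

* (a) $\mathcal P$ consists of all laws on a bounded Borel subset of $\mathbb B$.
* (b) For some centered Gaussian element $G$ of $\mathbb B$, $\mathrm E_Pe^{b(X-\mu_P)}\le\mathrm Ee^{b(G)}$ for all $b\in\mathbb B^*$ and $P\in\mathcal P$.

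**Theorem 11 (Entropy Criterion).** *Suppose Assumption 3 holds, and fix $\epsilon>0$. There are $\epsilon$-DP estimators with $\sqrt n\|\tilde\mu_n-\bar X\|\to0$ in probability, uniformly over $\mathcal P$, if and only if*
$$\lim_{\alpha\to0}\alpha^2\log N(\Theta,\alpha)=0.\tag{7}$$

In case (b), the set $\Theta$ is arbitrary. A Sobolev ball of order $s$ in $L^2([0,1]^d)$ has entropy of order $\alpha^{-d/s}$, so privacy is free exactly when $s>d/2$. For comparison, the condition of Lin and Reimherr (2024) corresponds to $s>3/2$ when $d=1$. Their assumption on the data differs from ours, since they bound its norm and do not require a common covariance bound.

## 5 Algorithm and Implementation

The release in Theorem 7 treats a finite net of $\mathcal F$ with the Laplace mechanism and the remainder with the RCS mechanism. Its level $l$ will tend to infinity slowly, at a rate that does not depend on the data or on $P$.

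**Algorithm 1: Private release at level $l$.**

1. Take $\kappa=1/l$ and $L=l$ in (5). Using (6), choose $\delta\le1/l$ with $\gamma(\mathcal F_\delta,\|\cdot\|_{\mathcal Q})\le1/l$.
2. Choose a finite set $\mathcal N\subset\mathcal F$ and a map $a:\mathcal F\to\mathcal N$ with $\|f-a(f)\|_2\le\delta$. Put $b=\sqrt n/(l|\mathcal N|)^2$.
3. For $f\in\mathcal N$, compute
$$Y_f=P_n[f]_b+\frac{2bl|\mathcal N|}{n}Z_f,$$
where the $Z_f$ are independent with density $e^{-|z|}/2$. Round $Y_f$ to the nearest multiple of $1/n$.
4. Obtain $\tilde Q$ from Theorem 5, applied to $\mathcal F_\delta$ with budget $1/l$.
5. Release $\tilde P_nf=Y_{a(f)}+\tilde Q(f-a(f))$.
6. Release a dataset whose empirical measure $\hat P_n$ minimizes $\|\hat P_n-\tilde P_n\|_{\mathcal F}$ up to $1/n$.

Steps 3 and 4 each use budget $1/l$, so the algorithm is $(2/l)$-DP. They have countably many possible outputs, so the choice in step 6 is measurable. The distribution (4) is explicit, but we do not know how to sample it efficiently in general.

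## 6 Conclusion

For data with a bounded density relative to a public law, pure DP preserves every Donsker theorem, and a single synthetic dataset reproduces the empirical process to first order. For bounded or sub-Gaussian data without a reference law, the entropy condition (7) determines whether privacy is free.

Two questions remain open. The first is whether (4) can be sampled efficiently for useful classes. The second is whether Theorem 11 still holds when the sub-Gaussian bound is replaced by a bound on the covariance alone, together with uniform square integrability.

# Appendix

## A Proofs for Section 3

Since $1/\varphi'(t)\ge1+t$, every $q\in\mathcal Q$ and every $P$ satisfying Assumption 1 obey
$$\nu(qg^2)\le\|g\|_{\mathcal Q}^2,\qquad Pg^2\le\tfrac15\|g\|_{\mathcal Q}^2.\tag{8}$$

### A.1 Proof of Theorem 4

The first lemma bounds the gain from one correction.

**Lemma 12.** *Let $q\in\mathcal Q$, $|g|\le1$, $q^+=T_gq$ and $h=g+\varphi(q)-\varphi(q^+)$. Under Assumption 1, every dataset satisfies*
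$$S_D(q^+)-S_D(q)\ge P_ng-\nu(qg)-\tfrac12\|g\|_{\mathcal Q}^2-(P_nh_+-5Ph_+),$$
*where $h_+=\max(h,0)\le2$.*

**Proof.** Write $Q=q\,d\nu$ and $Q^+=q^+d\nu$. Expanding the definitions gives
$$
\begin{aligned}
S_D(q^+)-S_D(q)&=(P_n-Q^+)\big(\varphi(q^+)-\varphi(q)\big)+d_\psi(q^+,q)\\
&=(P_n-Q)g+\big[d_\psi(q^+,q)-(Q^+-Q)g\big]+\big[Q^+h-P_nh\big].
\end{aligned}\tag{9}
$$

For the first bracket, let $q_t=q+t(q^+-q)\in\mathcal Q$. Taylor's formula gives
$$d_\psi(q^+,q)=\int_0^1(1-t)\,\nu\big[\varphi'(q_t)(q^+-q)^2\big]\,dt.$$
Integrate the pointwise inequality
$$(q^+-q)g\le\tfrac12\varphi'(q_t)(q^+-q)^2+\tfrac12g^2/\varphi'(q_t)$$
against $\nu$ and $2(1-t)\,dt$. This shows that the first bracket is at least $-\frac12\|g\|_{\mathcal Q}^2$.

For the second bracket, differentiate the objective in (3) along the segment from $q^+$ to any $q'\in\mathcal Q$. Dominated convergence applies because $\varphi$ is bounded. Optimality of $q^+$ gives
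$$\nu[(q'-q^+)h]\le0.$$
By solidity we may take $q'=5p\,\mathbf 1_{\{h>0\}}$, which yields $Q^+h\ge5Ph_+$. Since $P_nh\le P_nh_+$, the claimed inequality follows from (9). Finally, $h\le2$ because $g\le1$ and $0\le\varphi<1$. ∎

The function $h$ will depend on the selected sequence, and hence on the data. The second lemma controls this dependence using privacy itself.

**Lemma 13.** *Let $\omega$ be the output of an $\epsilon$-DP mechanism with countable range, where $\epsilon\le1$. For any measurable functions $u_\omega:\mathcal X\to[0,2]$ and any $0<\lambda\le1/2$,*
$$\mathrm E\exp\{n\lambda(P_nu_\omega-5Pu_\omega)\}\le1.$$

**Proof.** Fix an output $\omega$ of positive probability. Let $\rho_i(x_1,\dots,x_i)$ be its probability after the last $n-i$ records are integrated against $P$. Changing $x_i$ changes $\rho_i$ by a factor of at most $e^\epsilon$, so $\rho_i\le e^\epsilon\rho_{i-1}$.

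Given $\omega$ and $X_1,\dots,X_{i-1}$, the record $X_i$ therefore has density $\rho_i/\rho_{i-1}\le e$ with respect to $P$. Since $e^x-1\le(e-1)x$ on $[0,1]$ and $e(e-1)<5$,
$$\mathrm E\big[e^{\lambda u_\omega(X_i)}\mid\omega,X_1,\dots,X_{i-1}\big]\le1+5\lambda Pu_\omega\le e^{5\lambda Pu_\omega}.$$
Apply this for $i=n,\dots,1$, and then average over $\omega$. ∎

**Proof of the theorem.** Replacing one record changes each weight in (4), and also their sum, by a factor of at most $e^{\epsilon/2}$. This proves privacy.

For accuracy, put $\lambda=\epsilon/2$ and $m=n\lambda$. Fix $j$ and write $g=g_j$. Let $\omega j$ denote $\omega$ with $j$ appended, and let $h$ be the function of Lemma 12 for $q=q_\omega$. That lemma gives
$$(P-\tilde Q)g-\|g\|_{\mathcal Q}^2\le A_1+A_2+A_3,\tag{10}$$
where
$$A_1=S_D(q_{\omega j})-S_D(q_\omega),\qquad A_2=P_nh_+-5Ph_+,\qquad A_3=(P-P_n)g-\tfrac12\|g\|_{\mathcal Q}^2.$$

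We bound an exponential moment of each term. Since $\omega\mapsto\omega j$ is injective, every dataset satisfies
$$\sum_\omega\rho_D(\omega)e^{mA_1}=\frac1{\pi_j}\sum_\omega\rho_D(\omega j)\le\frac1{\pi_j}.$$
The function $h$ depends on the data only through $\omega$, so Lemma 13 gives $\mathrm Ee^{mA_2}\le1$. For the last term, $e^x\le1+x+x^2$ on $[-1,1]$ gives
$$Pe^{-\lambda g}\le\exp(-\lambda Pg+\lambda^2Pg^2).$$
By independence and (8),
$$\mathrm Ee^{mA_3}\le\exp\big(m\lambda Pg^2-\tfrac m2\|g\|_{\mathcal Q}^2\big)\le1.$$
Hölder's inequality now yields
$$\mathrm Ee^{m(A_1+A_2+A_3)/3}\le\pi_j^{-1/3}\le2j.\tag{11}$$

It remains to undo the clipping. We have $\|g\|_{\mathcal Q}\le\|v_j\|_{\mathcal Q}$ and $|v_j-g|\le v_j^2/4$. By (8),
$$|(P-\tilde Q)(v_j-g)|\le\tfrac3{10}\|v_j\|_{\mathcal Q}^2.$$
Thus $(P-\tilde Q)v_j-2\|v_j\|_{\mathcal Q}^2$ is at most the left side of (10), and (11) completes the proof. ∎

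### A.2 Proof of Theorem 5

Write $\gamma=\gamma(\mathcal F,\|\cdot\|_{\mathcal Q})$. The case $\gamma=0$ is trivial. Otherwise choose sets $\mathcal A_k$ that attain $\gamma$ within a factor $1.01$, and put $\alpha_k=\sqrt{2^k/(n\epsilon)}$.

For $k=1,2,\dots$ in turn, list the functions $\pm\alpha_k\Delta/\|\Delta\|_{\mathcal Q}$ for all $\Delta\in\mathcal A_k-\mathcal A_{k-1}$ of positive seminorm. Increments of seminorm zero vanish $\nu$-almost everywhere and can be ignored. This defines $v_1,v_2,\dots$, padded with zeros if necessary.

Level $k$ contributes at most $2^{2^{k+1}}$ functions. Its indices therefore satisfy $j\le2^{2^{k+1}+1}$, and so $\log(4j^3)\le6\cdot2^k$. Define
$$\xi=\sup_j\Big\{\frac{n\epsilon}6\big[(P-\tilde Q)v_j-2\|v_j\|_{\mathcal Q}^2\big]-\log(4j^3)\Big\}_+.$$
By Theorem 4 and Markov's inequality,
$$\Pr(\xi>t)\le e^{-t}\sum_j\frac1{2j^2}\le e^{-t}.$$
Hence $\mathrm E\xi\le1$. Every increment $\Delta$ at level $k$ satisfies
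$$|(P-\tilde Q)\Delta|\le\frac{\|\Delta\|_{\mathcal Q}}{\alpha_k}\Big(2\alpha_k^2+\frac{6(6\cdot2^k+\xi)}{n\epsilon}\Big)\le(38+3\xi)\,\alpha_k\|\Delta\|_{\mathcal Q}.$$

For $f\in\mathcal F$, let $f_k$ be a nearest element of $\mathcal A_k$. Then $f_0=0$ and $\|f-f_k\|_{\mathcal Q}\to0$. By (8) and the Cauchy–Schwarz inequality, $(P-\tilde Q)f_k\to(P-\tilde Q)f$. Therefore
$$|(P-\tilde Q)f|\le\frac{38+3\xi}{\sqrt{n\epsilon}}\sum_{k\ge1}2^{k/2}\|f_k-f_{k-1}\|_{\mathcal Q}\le\frac{(38+3\xi)(1+\sqrt2)(1.01\gamma)}{\sqrt{n\epsilon}}.$$
Take the supremum over $f$ and then expectations. The result follows from $41(1+\sqrt2)(1.01)<100$. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 7

We add a subscript $l$ to the objects in Algorithm 1. Let $\mathcal M_l=\{P:\|dP/d\nu\|_{s_l}\le l\}$. Every $P\in\mathcal P_r$ belongs to $\mathcal M_l$ for all large $l$. If Assumption 2 holds for every $r$, use $r=l+2$ at level $l$. Then $s_l\to1$, and the argument below also proves the final assertion of the theorem.

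**Choice of the level.** Fix $l$ and put $F_l=\max_{f\in\mathcal N_l}|f|$. By (6), (8) and dominated convergence,
$$\lim_{t\to\infty}\ \sup_{P\in\mathcal M_l}P\big(F_l^2\mathbf 1_{\{F_l>t\}}\big)=0.\tag{12}$$
It follows that there is $n_l$ such that, for all $n\ge n_l$ and $P\in\mathcal M_l$:

* (i) $nP(F_l>b_l)\le1/l$;
* (ii) the laws of $(\mathbb G_nf)_{f\in\mathcal N_l}$ and $(G_Pf)_{f\in\mathcal N_l}$ are within $1/l$ in the bounded Lipschitz metric for the maximum norm.

Statement (i) follows from Markov's inequality, because $b_l$ is a fixed multiple of $\sqrt n$. For (ii), any sequence of laws in $\mathcal M_l$ has a subsequence along which the covariance matrices converge. Along that subsequence, (12) gives the Lindeberg condition. The finite-dimensional central limit theorem is therefore uniform over $\mathcal M_l$.

Take $n_l$ strictly increasing and run Algorithm 1 at level $l=l(n)=\max\{l:n_l\le n\}$. For $n<n_1$, release a fixed output. Then $\epsilon_n=2/l(n)\to0$.

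**A uniform expansion.** Fix $P$, and take $n$ large enough that $P\in\mathcal M_l$. By (i), clipping is inactive with probability at least $1-1/l$. The absolute values of the noise terms in step 3 have expected sum $2/(l\sqrt n)$. Rounding changes each $Y_f$ by at most $1/n$.

Since $f-a_l(f)\in\mathcal F_{\delta_l}$, Theorem 5 gives
$$\sqrt n\ \mathrm E\sup_{f\in\mathcal F}\big|(\tilde Q-P)(f-a_l(f))\big|\le\frac{100}{\sqrt l}.$$
Combining these bounds,
$$\sup_{f\in\mathcal F}\big|\sqrt n(\tilde P_n-P)f-\mathbb G_na_l(f)\big|=o_P(1).\tag{13}$$

**Part 1.** By (6), (8) and Assumption 2, $\gamma(\mathcal F_\delta,\|\cdot\|_{L^2(P)})\to0$ as $\delta\to0$. Represent $G_Pf$ as $W_Pf-(Pf)W_P1$. Then (F1) gives $\mathrm E\|G_P\|_{\mathcal F_\delta}\to0$. Thus $G_P$ has a version with uniformly continuous paths on the totally bounded space $(\mathcal F,\|\cdot\|_2)$. This version is tight, and
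$$\|G_P\circ a_l-G_P\|_{\mathcal F}\to0$$
in probability.

By (ii), the bounded Lipschitz distance between $\mathbb G_n\circ a_l$ and $G_P\circ a_l$ is at most $1/l$. Together with (13), this proves part 1.

**Part 2.** By (8) and step 1 of the algorithm, $\sup_f\|f-a_l(f)\|_{L^2(P)}\le1/l$. The empirical process of a $P$-Donsker class is asymptotically equicontinuous, so
$$\sup_{f\in\mathcal F}|\mathbb G_n(f-a_l(f))|=o_P(1).$$
Then (13) gives $\|\tilde P_n-P_n\|_{\mathcal F}=o_P(n^{-1/2})$. The confidential dataset is a candidate in step 6, and hence
$$\|\hat P_n-P_n\|_{\mathcal F}\le2\|\tilde P_n-P_n\|_{\mathcal F}+1/n=o_P(n^{-1/2}).$$

**Part 3.** Suppose $p\le L$. Draw i.i.d. pairs $(Y_i,U_i)$ from $\nu\otimes\mathrm{Unif}[0,1]$, and accept a pair if it lies in $A=\{(y,u):u\le p(y)/L\}$. The accepted $Y_i$ are i.i.d. with law $P$. The time $\tau_n$ of the $n$-th acceptance satisfies $\tau_n/n\to L$.

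Multiplying a Donsker class with bounded means by a fixed bounded function preserves the Donsker property (VW, Example 2.10.10). Thus the centered class $\{(f-Pf)\mathbf 1_A:f\in\mathcal F\}$ is Donsker. Its empirical process has the same limit at any random sample size $\tau_n$ for which $\tau_n/n$ converges in probability to a positive constant (VW, Theorem 3.5.1).

At time $\tau_n$, that process equals $\sqrt{n/\tau_n}$ times the empirical process of the accepted sample. Hence $\mathcal F$ is $P$-Donsker. ∎

### B.2 Proof of Theorem 10

**Part 1.** Let $k=\lceil8n\epsilon+8\rceil\le17n\epsilon$, and let $\nu$ be uniform on $\{1,\dots,k\}\times\{\pm1\}$. Take
$$\mathcal F=\{(i,y)\mapsto\sigma_iy:\ \sigma\in\{\pm1\}^k\}.$$
Then $\mathrm E\|W_\nu\|_{\mathcal F}\le\sqrt k$. For $\tau\in\{\pm1\}^k$, let $P_\tau$ have density $1+\tau_iy$. These laws satisfy $\|P_\tau-P_{\tau'}\|_{\mathcal F}=k^{-1}\sum_i|\tau_i-\tau_i'|$.

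A greedy selection and Hoeffding's inequality give at least $e^{k/8}$ sign vectors whose laws are at pairwise distance greater than $1/2$. By (1), under one of these laws the error is at most $1/4$ with probability at most $e^{n\epsilon-k/8}\le1/e$. The expected error under that law is at least
$$\frac{1-1/e}4\ge\frac{\sqrt{17}}{30}\ge\frac{\mathrm E\|W_\nu\|_{\mathcal F}}{30\sqrt{n\epsilon}}.$$

**Part 2.** Choose an increasing sequence $n_k$ with $\alpha_{n_k}<2^{-k-1}$. Divide $[2^{-k},2^{-k+1})$ into $M_k=\lceil2^ke^{n_k}\rceil$ equal intervals. Independently for each $k\ge1$, choose one of them, $I_k$, uniformly at random. Let $F$ be the distribution function of $\sum_k2^{-k}\,\mathrm{Unif}(I_k)$.

If all intervals other than $I_k$ are fixed, the $M_k$ possible functions $F$ are at pairwise supremum distance $2^{-k}$. By (1), the probability of $\|\tilde F_{n_k}-F\|_\infty\le\alpha_{n_k}$, averaged over the intervals, is at most $e^{n_k}/M_k\le2^{-k}$. These averages are summable. Therefore, for almost every choice of intervals, the probabilities tend to zero. ∎

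### B.3 Proof of Theorem 11

Let $U$ be the closed unit ball of $\mathbb B$.

**Necessity.** Fix $\eta>0$. By tightness, finitely many balls $z_i+\eta U$, $i=1,\dots,M$, together contain $\sqrt n(\bar X-\mu_P)$ with probability at least $3/4$, for all $n$ and $P$. For large $n$, we also have $\sqrt n\|\tilde\mu_n-\bar X\|\le\eta$ with probability at least $3/4$. Each $P$ therefore has an index $i$ with
$$\Pr_P\big(\|\sqrt n(\tilde\mu_n-\mu_P)-z_i\|\le2\eta\big)\ge\frac1{2M}.$$

For means that share an index and are at least $5\eta/\sqrt n$ apart, these events are disjoint. By (1), a $5\eta/\sqrt n$-separated subset of $\Theta$ has at most $2M^2e^{n\epsilon}$ points. Hence
$$\limsup_{\alpha\to0}\alpha^2\log N(\Theta,\alpha)\le25\eta^2\epsilon.$$
Since $\eta$ was arbitrary, (7) follows.

**Sufficiency, step 1: resilient datasets.** Assume (7). We first find a compact, convex, symmetric set $K$ and constants $A,H$ with two properties. The first is that $\log N(K,\alpha)\le H/\alpha^2$ for all $\alpha>0$. To state the second, put
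$$R(\delta)=\delta^{7/8}K+A\sqrt{\delta/n}\,U.$$
Call a dataset *resilient* if
$$\frac1n\sum_{i\in I}(X_i-\bar X)\in R(|I|/n)\quad\text{for every }I\subset\{1,\dots,n\}.$$
The second property is that the data are resilient with probability tending to one, uniformly over $\mathcal P$.

In case (a), $\Theta$ is convex and contains every possible record. Thus $K=\overline{\Theta-\Theta}$ and $A=0$ work.

In case (b), we may assume $w=\mathrm E\|G\|>0$. For $|I|=k\ge1$, the element
$$Y=k^{-1/2}\sum_{i\in I}(X_i-\bar X)$$
is a linear combination of the $X_i-\mu_P$ whose squared coefficients sum to $1-k/n$. It therefore satisfies the hypothesis of (F2).

Apply (F2) to $T=\{b:t\sigma(b)+w\|b\|\le1\}$, which is the polar of the closed convex set $t\mathcal E+wU$. This gives
$$\Pr\big(Y\notin2C(t\mathcal E+wU)\big)\le2e^{-t^2}.$$
Take $t^2=3k\log(en/k)$. There are at most $(en/k)^k$ sets of size $k$, so the total failure probability is at most
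$$2\sum_{k=1}^n(en/k)^{-2k}\le2n(en)^{-2}.$$
Since $\delta\sqrt{\log(e/\delta)}\le C\delta^{7/8}$ on $(0,1]$, we may take $K$ to be a universal multiple of $\mathcal E$ and $A$ a universal multiple of $w$. The entropy bound is (F3).

Suppose two resilient datasets differ in at most $\delta n\le n/2$ records. Each of their means differs from the mean of their common records by an element of $2R(\delta)$. Hence
$$\bar X-\bar X'\in4R(\delta).\tag{14}$$

**Sufficiency, step 2: successive localization.** For $\theta\in\mathbb B$ and $t>0$, let $\ell_D(\theta,t)$ be the Hamming distance from $D$ to the set of resilient datasets with mean in $\theta+tU$. Set it equal to $n$ if that set is empty. This loss has sensitivity at most one. Its sublevel sets are analytic, so it is universally measurable.

Fix $\eta>0$, and put $\delta_j=2^{-j}$ and $\epsilon_j=\delta_j^{1/4}$. Choose $j_0\ge1$, independently of $n$, such that
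$$\sum_{j\ge j_0}\epsilon_j\le\frac\epsilon2,\qquad\sum_{j\ge j_0}\big(\delta_j^{1/8}+4A\delta_j^{1/2}\big)\le\eta,\qquad16H\delta_{j_0}^{1/4}\le\frac18.$$
Let $J$ be the least integer with $\delta_J\le n^{-2/3}$, and take $n$ large enough that $J>j_0$. Define
$$t_{j_0}=\frac\eta{\sqrt n},\qquad t_{j+1}=t_j+\frac{\delta_j^{1/8}+4A\delta_j^{1/2}}{\sqrt n}.$$
We construct points $\theta_j$ that, with high probability, satisfy
$$\ell_D(\theta_j,t_j)\le\delta_jn.\tag{15}$$

By tightness and (7), there is a public set of $e^{o(n)}$ points that contains a point within $t_{j_0}$ of $\bar X$ with probability at least $1-\eta$. Select $\theta_{j_0}$ from it by the exponential mechanism, with loss $\ell_D(\cdot,t_{j_0})$ and budget $\epsilon/2$. If $D$ is resilient and such a point exists, that point has loss zero. By (2), condition (15) then fails with probability at most
$$\exp\{o(n)-\epsilon\delta_{j_0}n/4\}=o(1).$$

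For $j_0\le j<J$, let $\mathcal N_j$ be a $\delta_j^{1/8}/\sqrt n$-net of $4\delta_j^{7/8}K$ with $\log|\mathcal N_j|\le16Hn\delta_j^{3/2}$. Select $\theta_{j+1}$ from $\theta_j+\mathcal N_j$, with loss $\ell_D(\cdot,t_{j+1})$ and budget $\epsilon_j$.

If $D$ is resilient and (15) holds at stage $j$, then (14) shows that some candidate is within $t_{j+1}$ of $\bar X$. That candidate has loss zero. The conditional probability of failure at this stage is thus at most
$$\exp\big\{16Hn\delta_j^{3/2}-n\delta_j^{5/4}/4\big\}\le\exp\{-n\delta_j^{5/4}/8\}\le\exp\{-n^{1/6}/8\}.$$

There are $O(\log n)$ stages, and their total budget is at most $\epsilon$. With probability at least $1-\eta-o(1)$, uniformly over $\mathcal P$, the data are resilient and all stages succeed. In that event, (14) and (15) give
$$\|\theta_J-\bar X\|\le t_J+4\delta_J^{7/8}\sup_{x\in K}\|x\|+4A\sqrt{\delta_J/n}\le\frac{2\eta+o(1)}{\sqrt n}.$$
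Release $\tilde\mu_n=\theta_J$, and let $\eta$ tend to zero sufficiently slowly with $n$. ∎
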